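# A Short Proof of Memorization in Attention-only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dana, Pydi and Chevaleyre (2025) showed that one attention layer can memorize next-token distributions at any context size. We give a short, self-contained proof of their main theorem. The idea is to treat the softmax weights as free variables and to make the denominator of each head vanish on the sequences assigned to that head. The matrix to be inverted then becomes triangular. The proof covers every embedding dimension and head dimension, and needs no assumption on the target distribution. We also show that the number of heads used in the original argument is too small for some distributions, and we prove a corrected count.

## 1 INTRODUCTION

Language models store many facts in their weights, and it is natural to ask which layers are able to do so. For attention layers, Mahdavi et al. (2024) proved that the capacity grows linearly with the number of heads when the context is shorter than the embedding dimension. Dana et al. (2025) removed this restriction for token inputs, working with a one-layer Attention-only Transformer (AoT).

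They consider two tasks. In the **association** task, each input sequence has one correct next token. In the **distribution** task, each sequence has a next-token distribution, and errors are measured in $KL$-divergence. Their main theorem says that an AoT can match the best model with the same embedding dimension, up to an error caused by rare sequences. The difficult step is a rank lemma. Its proof expands the softmax in an infinite series, isolates specially built exponents, and solves a system of multinomial coefficients.

This paper contributes the following.

1. We prove their theorem by evaluating a single determinant, at a point where the matrix is triangular.
2. We make the number of heads explicit. Their statement asks for an AoT with $H$ heads of dimension $d_h$ and embedding dimension $d$ such that $Hd_h+d\ge T$, where $T$ sequences are to be stored. Their proof takes the least such $H$, and we show that this choice can fail. Our count is valid for every distribution. It equals theirs when the context is longer than $d_h$ and the last tokens are sufficiently varied.

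Appendix A contains the complete proofs. They use no result of the original paper.

## 2 FORMALISM

We keep the model of Dana et al. (2025). An input is a sequence $t\in[N]^S$, where $[N]=\{1,\dots,N\}$. Position $s$ carries the vector $x_s(t)=e(t_s)+pos_s\in\mathbb R^d$. Each head $h\in[H]$ has matrices $W_Q^h,W_K^h,W_V^h\in\mathbb R^{d_h\times d}$ and $W_O^h\in\mathbb R^{d\times d_h}$, with $1\le d_h\le d$. Writing $W_{QK}^h=(W_Q^h)^\top W_K^h$, the head forms the average

$$
A^h(t)=\sum_{s=1}^S a_s^h(t)\,x_s(t),\qquad a^h(t)=\operatorname{Softmax}\Big(\big(x_S(t)^\top W_{QK}^h\,x_s(t)\big)_{s\le S}\Big).
$$

With an unembedding $W_U\in\mathbb R^{N\times d}$, the residual stream and the logits are

$$
R(t)=x_S(t)+\sum_{h=1}^H W_O^hW_V^hA^h(t),\qquad \mathcal T(t)=W_UR(t).
$$

This model has $d(S+2N+4d_hH)$ parameters. We write $A^0(t)=x_S(t)$ for the skip connection, and $\delta_i$ for a standard basis vector.

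A target $\pi$ consists of a prior on $[N]^S$ and a next-token distribution $\pi_t$ for each $t$. The loss of a map $f:[N]^S\to\mathbb R^N$ is

$$
d_{KL}(\pi,f)=\mathbb E_{t\sim\pi}\big[d_{KL}(\pi_t\,\|\operatorname{Softmax}f(t))\big].
$$

**Definition 1.** A *sequence encoder* is a map $f_{W,E}(t)=WE(t)$, with $W\in\mathbb R^{N\times d}$ and $E:[N]^S\to\mathbb R^d$ arbitrary. The infimum of the loss over these maps is denoted by $d_{KL}(\pi,\mathcal L(N,S,d))$.

We regard $E$ as a $d\times N^S$ matrix, and $\|WE\|_2$ is the spectral norm. For $\varepsilon\ge0$, fix a smallest set $D$ of sequences with prior probability at least $1-\varepsilon$, and put $T_\varepsilon=|D|$.

## 3 THE MEMORIZATION LIMIT OF A HEAD

Every AoT is a sequence encoder, so its loss is at least $d_{KL}(\pi,\mathcal L(N,S,d))$. The number of heads needed to approach this value depends on more than the size of $D$.

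**Definition 2.** Let $K$ be the number of distinct last tokens in $D$, and set

$$
k=\min(d_h,S-1),\qquad r=\min(d,K).
$$

Fix a set $D_0\subseteq D$ of $r$ sequences with distinct last tokens. Let $M$ be the largest number of sequences of $D\setminus D_0$ that end in the same token.

We will prove that $H$ heads suffice whenever

$$
Hk+r\ge T_\varepsilon\qquad\text{and}\qquad H\ge M. \tag{1}
$$

This differs from $Hd_h+d\ge T_\varepsilon$ in three ways. None of the three changes can simply be undone.

**Proposition 1.** *Consider any row of the table below, with $N=d+1$ and $\varepsilon=0$. There is a target $\pi$, with uniform prior on $D$ and with every $\pi_t$ of full support, such that $d_{KL}(\pi,\mathcal L(N,S,d))=0$, while the loss of AoTs with $H=1$ is bounded away from zero.*

| | $D$ | $T_0$ | $S$ | $d$ | $d_h$ | $(k,r,M)$ | $H=1$ would satisfy (1) if we |
|---|---|---|---|---|---|---|---|
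| (a) | $[2]\times[3]$ | 6 | 2 | 5 | 1 | $(1,3,1)$ | replaced $r$ by $d$ |
| (b) | $\bigcup_{i=1}^4\{2i-1,2i\}^2$ | 16 | 2 | 16 | 8 | $(1,8,1)$ | replaced $k$ by $d_h$ |
| (c) | $[2]^3\times\{1\}^6$ | 8 | 9 | 8 | 8 | $(8,1,7)$ | dropped $H\ge M$ |

All three rows satisfy $Hd_h+d\ge T_0$. In row (a) equality holds, so $H=1$ is exactly the value $\lceil (T_0-d)/d_h\rceil$ chosen in Appendix A.2 of Dana et al. (2025). No proof can therefore achieve that value for every $\pi$.

## 4 MEMORIZATION CAPACITY OF ONE ATTENTION LAYER

The result to be proved is the following.

**Theorem 1** (Dana et al., 2025, Theorem 1). *Fix $\varepsilon\ge0$ and $\gamma>0$, and suppose that every $\pi_t$ has full support. One can find an encoder $f_{W,E}$, an integer $H$ with $Hd_h+d\ge T_\varepsilon$, and an AoT $\mathcal T$ with $H$ heads and $d(S+2N+4d_hH)$ parameters, for which*

$$
d_{KL}(\pi,\mathcal T)\le d_{KL}(\pi,\mathcal L(N,S,d))+C\varepsilon\|WE\|_2+\gamma .
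$$

*Here $C$ is a finite constant determined by the attention features.*

We prove a more precise version, in which both the number of heads and the encoder are prescribed.

**Theorem 2.** *Let $S\ge2$ and $\varepsilon\ge 0$, let $\pi$ be any target, and let $H$ satisfy (1). There is a constant $C$, depending only on $D$ and on the dimensions of the model, with the following property. For every encoder $f_{W,E}$ and every $\gamma>0$, some AoT $\mathcal T$ with $H$ heads satisfies*

$$
d_{KL}(\pi,\mathcal T)\le d_{KL}(\pi,f_{W,E})+C\varepsilon\|WE\|_2+\gamma .
$$

To deduce Theorem 1, choose $f_{W,E}$ within $\gamma/2$ of the infimum and apply Theorem 2 with $\gamma/2$. Condition (1) gives $Hd_h+d\ge Hk+r\ge T_\varepsilon$. If $S=1$, the choices $e=E$, $pos_1=0$, $W_O^h=0$ and $W_U=W$ give $\mathcal T=f_{W,E}$ for any $H$.

**Remarks 1.**

- Suppose that $S>d_h$, that $K\ge d$, and that no token ends more than $\lceil (T_\varepsilon-d)/d_h\rceil$ sequences of $D$. Then (1) is equivalent to $Hd_h+d\ge T_\varepsilon$, and we recover the original count exactly. This includes $D=[N]^S$ with $d<N$ and $S>d_h$, since then $d_hN^{S-1}+d\le N^S$.
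- The value $H=T_\varepsilon-r$ always satisfies (1). With $d_h=1$, every target can thus be handled with $d(S+2N+4(T_\varepsilon-r))$ parameters. This is the count announced by Dana et al., with the replacement of $d$ by $r$ discussed in row (a).
- The encoder may be taken to be a minimizer whenever one exists. As in the original paper, $C$ reflects the conditioning of the features, and we do not bound it numerically. It does not depend on $W$, $E$, $\gamma$ or the distributions $\pi_t$.

Theorem 2 does not require full support, so it applies directly to the association task.

**Corollary 1.** *Let $d,S\ge2$, and assign a next token to each sequence in a set $D$ of size $T_0$. If $H$ satisfies (1) with $\varepsilon=0$, some AoT with $H$ heads gives the largest logit to the assigned token on all of $D$.*

### 4.1 Sketch of the Proof

Condition (1) lets us divide $D$ into one group for the skip connection and one group for each head. The following lemma is then the only substantial step.

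**Lemma 1.** *Let $S\ge2$. Let $D_0,\dots,D_H$ be a partition of $D$ into possibly empty parts, with $|D_0|\le d$ and $|D_h|\le k$ for $h\ge1$. Suppose that within each part the last tokens are distinct. Then there are embeddings, matrices $W_{QK}^h$ of rank at most one, and linear maps $V_h:\mathbb R^d\to\mathbb R^{D_h}$ such that the vectors*

$$
\Phi(t)=\big(V_0A^0(t),\dots,V_HA^H(t)\big),\qquad t\in D,
$$

*form a basis of $\mathbb R^D$.*

Each head is a fraction $A^h(t)=P_h(t)/Z_h(t)$. For $t\in D_h$ with $h\ge1$, multiply $\Phi(t)$ by $Z_h(t)$. If $Z_h$ vanished exactly on $D_h$, this would erase every block of $\Phi(t)$ except block $h$, and the matrix would be triangular.

A softmax denominator is positive, so it cannot vanish. However, for generic embeddings, the exponentials from which it is built satisfy no polynomial relation. To show that the determinant is not identically zero, we may therefore replace them by arbitrary real numbers, including negative ones. Making $Z_h$ vanish at one sequence then amounts to choosing a hyperplane that contains one given point and misses finitely many others.

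Once the lemma is proved, the output matrices are found by linear interpolation on $D$. The sequences outside $D$ account for the term in $\varepsilon$. A small perturbation of the skip connection accounts for $\gamma$.

## 5 RELATED WORK

**Comparison with the original proof.** We retain several ideas of Dana et al. (2025): the reduction to a linear system, generic embeddings, query-key matrices with a single nonzero entry, the linear independence of exponentials, and a change of basis for the skip connection. Our determinant evaluation replaces their series expansion, their analysis of exponents and their multinomial system. We also do not need an optimal encoder to exist, a saturated head to imitate the skip connection, or a singular value decomposition.

Their Lemma 2 claims that the head averages can reach rank $\min(T_0,Hd)$. In row (c) this number is 8, whereas the rank is at most 6. Their argument aims to show that the possible outputs of a head lie in no hyperplane. That property guarantees one new dimension per head, but not $d$ of them.

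**One group of examples per head.** Mahdavi et al. (2024) memorize $H(\min(S,d_h)-1)+1$ examples when $S<d$, under independence assumptions on the queries and contexts. The plan of assigning a group to each head and reaching a block-triangular matrix is theirs. They carry it out by induction, using saturation of the softmax. Our requirement of distinct last tokens plays the role of their assumption on the queries.

**Heads as rational functions.** Hsu and Xu (2026), Rajaraman et al. (2026) and Viswanathan et al. (2026) use the rational form of attention to count the heads needed for Boolean functions. The last two papers represent any function of $n$ bits with $2^n$ and $2^n-1$ heads respectively. These results concern binary inputs with a fixed query and do not prescribe the embedding dimension. Rajaraman et al. also show that almost all Boolean functions need $\Omega(2^n/n^2)$ heads in any dimension. Row (c) is a small instance of the same phenomenon for distributions.

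**Poles and independence.** Separating units by their poles is an established method in neural network identifiability (Fefferman, 1994; Vlačić and Bölcskei, 2019). In that setting, Konda (2026) treats exponentiated attention scores as independent coordinates. Clearing the diagonal denominators of a matrix and then setting them to zero is a classical way to see that Cauchy's determinant is not identically zero. We are not aware of an earlier use of these devices to prove Theorem 1.

## 6 CONCLUSION

The memorization theorem of Dana et al. follows from one triangular determinant and linear interpolation. The head count in their proof is false in general. Condition (1) replaces it, and agrees with it for long contexts with varied last tokens. Although none of the three corrections can be dropped, we do not claim that (1) is necessary for each individual set $D$. We leave open the exact number of heads that a given set requires.

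## A PROOFS

### A.1 Lemma 1

**Step 1: the weights as free variables.** Set $pos_S=0$, and let $\alpha_n$ and $\beta_s$ be the first coordinates of $e(n)$ and $pos_s$. Choose the remaining embeddings so that:

- (i) the numbers $\alpha_m\alpha_n$ $(m\le n)$ and $\alpha_m\beta_s$ $(s<S)$ are linearly independent over $\mathbb Q$;
- (ii) the vectors $A^0(t)=e(t_S)$, $t\in D_0$, are linearly independent;
- (iii) for each $t$, the vectors $x_s(t)-x_S(t)$, $s\le k$, are linearly independent.

Almost every choice works, because these conditions fail only on the zero sets of countably many nonzero polynomials in the coordinates. For (iii), note that $pos_1,\dots,pos_k$ are unconstrained and $k\le d$.

Take $W_{QK}^h=w_h\delta_1\delta_1^\top$ with $w_h\in\mathbb R$. For a sequence $t$ with last token $m$, we have $A^h(t)=P_h(t)/Z_h(t)$, where

$$
Z_h(t)=\sum_{s=1}^S u^h_{m,t_s}v^h_{m,s},\qquad P_h(t)=\sum_{s=1}^S u^h_{m,t_s}v^h_{m,s}\,x_s(t),
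$$

and

$$
u^h_{m,n}=\exp(w_h\alpha_m\alpha_n),\qquad v^h_{m,s}=\exp(w_h\alpha_m\beta_s). \tag{2}
$$

From now on, regard the $u$'s and $v$'s as real variables, subject only to $u^h_{m,n}=u^h_{n,m}$ and $v^h_{m,S}=1$. By (i), the substitution (2) sends distinct monomials in these variables to functions $\exp\langle\mu,w\rangle$ with distinct $\mu\in\mathbb R^H$. Such functions are linearly independent. Hence:

$(\ast)$ For every nonzero real polynomial $Q(u,v)$, there is $w\in\mathbb R^H$ such that $Q\neq0$ at the point given by (2).

**Step 2: a special point.** We choose real values of $(u,v)$ such that, for every $h\ge1$,

- $Z_h(t)=0$ if and only if $t\in D_h$;
- the vectors $P_h(t)$, $t\in D_h$, are linearly independent.

Put $u^h_{m,n}=mn$, and read each sequence as a vector of positive integers in $\mathbb R^S$. On sequences $t$ ending in $m$, head $h$ then depends only on the vector $v=(v^h_{m,s})_{s\le S}$, through

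$$
Z_h(t)=m\langle v,t\rangle,\qquad P_h(t)=m\sum_{s=1}^S v_st_s\,x_s(t).
$$

If no member of $D_h$ ends in $m$, take $v=(1,\dots,1)$, so that $Z_h>0$ on these sequences.

The members $t$ of $D_h$ have distinct last tokens, so each has its own vector $v$. We treat them one at a time. Choose $v$ in the hyperplane $t^\perp$, outside the following subspaces.

1. The subspace $v_S=0$. It does not contain $t^\perp$, since $S\ge2$ and $t$ is not a multiple of $\delta_S$.
2. The subspace $\langle v,t'\rangle=0$, for each $t'\ne t$ with $t'_S=t_S$. It does not contain $t^\perp$, since distinct vectors with the same nonzero last coordinate are not proportional.
3. The subspace on which $P_h(t)$ lies in the span of the vectors $P_h(t')$ already fixed for $t'\in D_h$. That span has dimension less than $k$. As $v$ ranges over $t^\perp$, the vector $(v_st_s)_s$ ranges over all vectors with sum zero. So $P_h(t)$ ranges over the span of the $x_s(t)-x_S(t)$, which has dimension at least $k$ by (iii). This subspace therefore does not contain $t^\perp$ either.

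A real vector space is not a finite union of proper subspaces, so such a $v$ exists. Rescale it so that $v_S=1$. Both required properties now hold.

Using this point and (ii), fix linear maps $V_h:\mathbb R^d\to\mathbb R^{D_h}$ such that $V_0A^0(t)=\delta_t$ for $t\in D_0$, and $V_hP_h(t)=\delta_t$ for $t\in D_h$, $h\ge1$.

**Step 3: the determinant.** Let $(u,v)$ vary again, with the $V_h$ held fixed. Let $\Psi$ be the square matrix whose column $t$ is $\Phi(t)$ for $t\in D_0$, and $Z_h(t)\Phi(t)$ for $t\in D_h$, $h\ge1$. In the latter case the denominator cancels in block $h$, which becomes $V_hP_h(t)$, and every other block carries the factor $Z_h(t)$.

The only denominators left are the $Z_j(t)$ with $j\ge1$ and $t\in D\setminus D_j$. Thus

$$
Q=\det\Psi\cdot\prod_{j=1}^H\ \prod_{t\in D\setminus D_j}Z_j(t)
$$

is a polynomial in $(u,v)$. At the special point, none of these denominators vanishes, and column $t$ of $\Psi$ equals $\delta_t$ for every $t\notin D_0$. Listing $D_0$ first, we get

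$$
\Psi=\begin{pmatrix}I&0\\ *&I\end{pmatrix}.
$$

So $Q$ is a nonzero polynomial. By $(\ast)$, there is $w\in\mathbb R^H$ for which $\det\Psi\ne0$ with the true softmax weights (2). For this $w$, the columns of $\Psi$ are positive multiples of the vectors $\Phi(t)$, $t\in D$, which therefore form a basis. $\square$

### A.2 Theorem 2

**Grouping.** Sort $D\setminus D_0$ by last token, and deal its elements cyclically into $D_1,\dots,D_H$. (If $H=0$, there is nothing to deal.) By (1), each part receives at most $k$ sequences. Those with a given last token form a run of length at most $M\le H$, so they land in different parts. Lemma 1 now provides a map $\Phi$, defined on all of $[N]^S$.

**Interpolation.** Let $\lambda(t)\in\mathbb R^{[N]^S}$ list the coordinates of $\Phi(t)$ in the basis $(\Phi(t'))_{t'\in D}$, with zeros at the indices outside $D$. Then $\lambda(t)=\delta_t$ for $t\in D$. Define

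$$
C=\sqrt2\,\max_{t\in[N]^S}\|\lambda(t)-\delta_t\|_2,\qquad g(t)=WE\lambda(t).
$$

The difference $g(t)-f_{W,E}(t)=WE(\lambda(t)-\delta_t)$ vanishes on $D$, and has norm at most $C\|WE\|_2/\sqrt2$ elsewhere. The function $z\mapsto d_{KL}(\pi_t\,\|\operatorname{Softmax}z)$ has gradient $\operatorname{Softmax}(z)-\pi_t$, whose norm is at most $\sqrt2$. Since the complement of $D$ has probability at most $\varepsilon$,

$$
d_{KL}(\pi,g)\le d_{KL}(\pi,f_{W,E})+C\varepsilon\|WE\|_2. \tag{3}
$$

**Realization.** The vector $E\lambda(t)$ is a linear function of $\Phi(t)$, so there are matrices $O_h$ with

$$
E\lambda(t)=O_0V_0\,x_S(t)+\sum_{h=1}^HO_hV_hA^h(t)\qquad\text{for all }t.
$$

Take $W_U=W$. For $h\ge1$, take $W_Q^h=\delta_1^\top$, $W_K^h=w_h\delta_1^\top$, $W_V^h=V_h$ and $W_O^h=O_h$, each padded with zeros to head dimension $d_h$.

It remains to produce the factor $O_0V_0$ on the skip connection. The matrix $G=O_0V_0+\eta I_d$ is invertible for all small $\eta>0$. Multiply all word and positional embeddings by $G$, and multiply each $W_Q^h,W_K^h,W_V^h$ on the right by $G^{-1}$. The contribution of each head is unchanged, while the skip connection becomes $Gx_S(t)$. The resulting AoT computes

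$$
\mathcal T(t)=g(t)+\eta Wx_S(t).
$$

By continuity, $d_{KL}(\pi,\mathcal T)\le d_{KL}(\pi,g)+\gamma$ for small $\eta$. Together with (3), this proves Theorem 2, and hence Theorem 1. $\square$

### A.3 Remaining results

*Proof of Proposition 1.* We first check that, for any AoT with one head, the vectors $R(t)$, $t\in D$, span fewer than $d$ dimensions. Write $U=W_O^1W_V^1$.

(a) The vector $x_S(t)$ takes three values and $U$ has rank at most one. The dimension is at most $4<5$.

(b) Put $\Delta_i=e(2i)-e(2i-1)$. The attention weights sum to one, so for $t\in\{2i-1,2i\}^2$ the vector $R(t)$ is a linear combination of

$$
(I_d+U)e(2i-1),\quad \Delta_i,\quad U\Delta_i,\quad pos_2,\quad U\,pos_1,\quad U\,pos_2 .
$$

The dimension is at most $4\cdot3+3=15<16$.

(c) The query and the tokens in positions $4,\dots,9$ are the same throughout $D$. These positions therefore contribute one fixed vector $y$ to the numerator of $A^1(t)$. Thus $A^1(t)$ lies in the span of the six vectors $e(1),e(2),pos_1,pos_2,pos_3,y$. Since $x_S(t)$ is constant, the dimension is at most $7<8$.

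In each case, pick distinct $t^1,\dots,t^d\in D$. Let $\pi_{t^j}=\operatorname{Softmax}(\delta_j)$ with $\delta_j\in\mathbb R^{d+1}$, and let every other $\pi_t$ be uniform. All these distributions have full support. They are given by logits in the span of $\delta_1,\dots,\delta_d$, so some sequence encoder has zero loss.

Suppose that a sequence of one-head AoTs had loss tending to zero. By Pinsker's inequality, their predicted distributions would converge to $\pi_t$ on $D$. The matrices

$$
\big(\mathcal T(t^j)_i-\mathcal T(t^j)_{d+1}\big)_{i,j\le d}
$$

would then converge to $I_d$. But the columns of each such matrix are the images of the dependent vectors $R(t^1),\dots,R(t^d)$ under one linear map. Each matrix is therefore singular, which is a contradiction. $\square$

*Proof of Corollary 1.* Let the prior be uniform on $D$, and let $\pi_t$ be the point mass at the token $n(t)$ assigned to $t$. As in Dana et al. (2025), take the rows $W_n$ of $W$ to be distinct unit vectors, and set $E(t)=\rho W_{n(t)}^\top$ on $D$. Since $\langle W_n,W_{n(t)}\rangle<1$ for $n\ne n(t)$, the loss of $f_{W,E}$ tends to zero as $\rho\to\infty$. Theorem 2 with $\varepsilon=0$ thus gives an AoT with loss less than $(\log2)/T_0$. This AoT gives $n(t)$ probability greater than $1/2$ for every $t\in D$. $\square$
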